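# ROLL-SPIDER-EM: the optimal linear rate of variance reduced stochastic Expectation Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Polyak–Łojasiewicz condition, the Geom-SPIDER-EM algorithm of Fort, Moulines and Wai converges linearly. We determine how far this rate can be improved. Let $n$ be the number of examples and $\kappa$ the condition number, with $a=n/\kappa^2$ large. No randomized algorithm can divide the error by more than $O(a\log a)$ per pass over the data, even on Gaussian models of logarithmic dimension. A rolling refresh inside SPIDER-EM attains this order. Hence the optimal number of passes for a relative error $\epsilon$ is $\log(1/\epsilon)/(\log a+\log\log a+O(1))+O(1)$. With a full refresh and its best constant tuning, Geom-SPIDER-EM divides the expected error by only $\Theta(\sqrt{a/\log a})$ per pass, and so needs asymptotically twice as many passes.

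**Index Terms:** Large scale learning, Expectation Maximization, Variance reduction, Linear convergence, Oracle lower bounds.

## 1. Introduction

Fitting a latent variable model to $n$ examples often amounts to minimizing
$$
F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),\qquad 
\mathcal L_i(\theta)=-\log\int e^{\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)}\,\pi_i(\mathrm dz),\tag{1}
$$
where $s_i(z)\in\mathbb R^q$ and the positive measure $\pi_i$ carries the $i$th observation. An iteration of Expectation Maximization (EM) [3] computes $n$ conditional expectations. We call this amount of work a *pass*. Incremental and variance reduced versions of EM [4, 5, 6] aim to get more out of each pass. SPIDER-EM [2] does so with the recursive estimator of [7, 8], which it refreshes at the start of every epoch.

Fort, Moulines and Wai [1] extended SPIDER-EM to epochs of random length and to inexact refreshes. For geometric lengths, they proved a linear rate under a Polyak–Łojasiewicz (PL) condition. Their experiments compare the slopes produced by several epoch and refresh strategies. This raises the question of the steepest slope that any strategy can achieve.

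We call *gain* the factor by which the expected error is divided per pass in the long run, and we set $a=n/\kappa^2$, where $\kappa$ is a condition number. With mini-batches and epochs of size $\sqrt n$, the bound of [1] gives a gain of order $a^{1/6}$. For gradient methods, Hannah et al. [9] showed that the gain of SVRG grows with $n$, and Han et al. [10] proved lower bounds for linear-span algorithms. The strongest result we know is due to Peng, Tang and Jia [11, Theorem 3.3]: for PL finite sums with $3\le\kappa\le\sqrt n$, the randomized minimax complexity is $\Theta(n+n\log(1/\epsilon)/(1+\log a))$. A constant factor in such a bound is a power in the gain, so it only says that the optimal gain is $a^{\Theta(1)}$.

The first contribution of this paper is a Gaussian example on which no algorithm gains more than $O(a\log a)$. The second is Roll-SPIDER-EM, which gains $\Omega(a\log a)$ through a new inexact refresh. Together they give the leading constant and the second-order term of the minimax complexity. The example also yields the leading constant for strongly convex finite sums with many components. Finally, we find the best gains of the full-refresh algorithms of [1], with geometric and with constant epochs.

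**Notations.** We write $[n]^\star=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A GOE matrix is a symmetric $q\times q$ matrix with independent centered Gaussian entries, of variance $1/q$ above the diagonal and $2/q$ on it.

## 2. Limits of EM-based methods in the expectation space

We use the assumptions of [1], with a single Lipschitz constant $L$.

**A1.** The parameter set $\Theta$ is convex, the functions in (1) are measurable, and every $\mathcal L_i$ is finite.

**A2.** The posterior mean $\bar s_i(\theta)$ of $s_i(Z)$ exists for all $i$ and $\theta$. For every $s\in\mathbb R^q$, the function $\psi-\langle s,\phi\rangle+\mathsf R$ has a unique minimizer $\mathsf T(s)$ in $\Theta$.

Set
$$
g_i=\bar s_i\circ\mathsf T,\qquad \bar g=\frac1n\sum_{i=1}^ng_i,\qquad h(s)=\bar g(s)-s,\qquad W=F\circ\mathsf T .
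$$

**A3.** The functions $\phi,\psi,\mathsf R,F$ are $C^1$ near $\Theta$, with $\nabla F=-\nabla\phi^Tn^{-1}\sum_i\bar s_i+\nabla\psi+\nabla\mathsf R$, and $\mathsf T$ is $C^1$. The matrix $B(s)=\nabla(\phi\circ\mathsf T)(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. Every $g_i$ is $L$-Lipschitz, and $\nabla W$ is $Lv_{\min}$-Lipschitz.

**A4.** The gap $\mathcal G=W-\min W$ satisfies $\mathcal G\le\tau\|\nabla W\|^2$.

Under A1–A3, $\nabla W=-Bh$ [1, Section 2]. For $\kappa\ge4$ and $\nu\ge1$, let $\mathcal M(n,\kappa,\nu)$ be the class of models, of any dimension, that satisfy A1–A4 with
$$
L\tau v_{\max}^2/v_{\min}\le\kappa,\qquad v_{\max}/v_{\min}\le\nu .
$$
The first ratio is the one that governs the linear rate in [1]. By smoothness and A4, the normalized gap $V=L\mathcal G/v_{\min}$ satisfies
$$
\tfrac12\|h\|^2\le V\le\kappa\|h\|^2.\tag{2}
$$
The gain is therefore the same whether the error is measured by $\mathcal G$ or by $\|h\|^2$.

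An *algorithm with budget $K$* knows $n,q,L,\kappa,\nu$, the functions $\phi,\psi,\mathsf R$, and a starting point $\widehat S_{\rm init}$. It makes $K$ calls $(i,s)$, each answered by the exact values $g_i(s)$ and $\mathcal L_i(\mathsf T(s))$, and then returns a point $\widehat S$. The calls and the output are arbitrary measurable functions of a random seed and of the earlier answers. M-steps, memory and arithmetic are free.

Our examples are Gaussian. Given positive definite matrices $J_i$ and $w\in\mathbb R^q$, take $\Theta=\mathbb R^q$, $\pi_i=\mathcal N(w,J_i)$, $s_i(z)=z$, $\phi(\theta)=\theta$, $\psi(\theta)=\|\theta\|^2/2$ and $\mathsf R=0$. Then
$$
\mathsf T(s)=s,\quad B=I,\quad g_i(s)=w+J_is,\quad \mathcal L_i(\theta)=\tfrac12\langle\theta,(I-J_i)\theta\rangle-\langle w,\theta\rangle.\tag{3}
$$
When $J_i\prec I$, this is the model in which $Z_i\sim\mathcal N(\theta,I)$ is observed with additive Gaussian noise.

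**Theorem 1.** *There are absolute constants $a_0,C$ with the following property. Let $\kappa\ge4$, $a=n/\kappa^2\ge a_0$, $K\ge1$, $\delta\in(0,1)$ and*
$$
q\ge C\{(K/n)\log a+\log(n/\delta)\}.
$$
*In (3), let $w$ be a fixed unit vector and $J_i=(1-2/\kappa)I+X_i/8$, with independent GOE matrices $X_i$. Take $\widehat S_{\rm init}=0$ and $L=2$. For every algorithm with budget $K$, with probability at least $1-\delta$, the model belongs to $\mathcal M(n,\kappa,1)$ and*
$$
\mathcal G(\widehat S)\ge\tfrac13\,(10^5\,a\log a)^{-K/n-1}\,\mathcal G(\widehat S_{\rm init}).
$$

All proofs are in the supplementary material. At relative accuracy $\epsilon$, a dimension $q=O(\log(n/\epsilon))$ suffices, so the theorem covers the usual regime $q\ll n$. Some growth of $q$ with $K/n$ is necessary, because $q+1$ passes identify the affine maps $g_i$.

The order $a\log a$ has a simple explanation. The latest evaluations of the $n$ examples took place at $n$ distinct times. If the gain is $\lambda$, then about $n/\log\lambda$ of them were made when the error was at least of order $\lambda$ times its current value. Their unknown corrections add in quadrature, for a relative error of order $\lambda/(a\log\lambda)$. This quantity has to stay bounded.

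## 3. The Roll-SPIDER-EM algorithm

To match Theorem 1, all but $O(n/\log a)$ evaluations in each pass should renew an old value. Yet the corrections of the oldest values must be estimated from large samples. We meet both requirements by renewing some examples slightly ahead of time and using these early visits as the samples.

**The schedule.** Fix an integer $\ell\ge2$, and let $N$ be the smallest multiple of $2^\ell$ with $N\ge n/(2\ell-1)$. Set
$$
p_j=0\quad(0\le j<\ell),\qquad p_j=2^{j-2\ell}\quad(\ell\le j\le2\ell).
$$
We use $N\sum_{j<2\ell}(1-p_j)=N(2\ell-1+2^{-\ell})\ge n$ labels. Those beyond $n$ are dummies, with $g_i=0$.

The *age* of a label is the number of epochs since its last visit. After each epoch, exactly $N(1-p_j)$ labels have age $j$, for $0\le j<2\ell$. In the next epoch, $N(p_{j+1}-p_j)$ of them are drawn uniformly without replacement, independently for each $j$. The $N$ labels drawn are *visited* and get age $0$, so the age profile is preserved. The schedule starts after a fictitious epoch $-\ell$, from any assignment with this profile. It does not depend on the data.

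**The refresh.** Let $x_t$ be the iterate at the start of epoch $t$, with $x_t=\widehat S_{\rm init}$ for $t\le0$. Fix $t\ge0$. Let $t_i^-$ be the last visit of $i$ at or before epoch $t-\ell$, and put $j_i=t-\ell-t_i^-$. Visits are at least $\ell$ epochs apart, so $i$ has at most one visit $t_i^+$ in $\{t-\ell+1,\dots,t\}$. Put $\omega_i=2^{\max(\ell-j_i,0)}$ if this visit exists, and $\omega_i=0$ otherwise. Define
$$
\begin{aligned}
Y_{t,i}&=(1-\omega_i)\,g_i(x_{t_i^-})+\omega_i\,g_i(x_{t_i^+}),\\
Z_{t,i}&=g_i(x_t)-g_i(x_{t-\ell})+\omega_i\{g_i(x_{t-\ell})-g_i(x_{t_i^+})\}.
\end{aligned}
$$
The $Y_{t,i}$ are available from the visits. The $Z_{t,i}$ involve only recent iterates, so a small sample estimates their mean.

> **Algorithm 1: Roll-SPIDER-EM.** Data: $\widehat S_{\rm init}$, integers $\ell,m,\xi$, and a step size $\gamma$.
>
> Compute $g_i(\widehat S_{\rm init})$ for all $i$. Then, for $t=0,1,\dots$:
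>
> 1. Compute $g_i(x_t)$ for the examples visited at epoch $t$.
> 2. Draw $I_1,\dots,I_m$ independently and uniformly in $[n]^\star$, and set $\mathsf S_{t,0}=n^{-1}\sum_{i=1}^nY_{t,i}+m^{-1}\sum_{r=1}^mZ_{t,I_r}$.
> 3. Set $\widehat S_{t,-1}=\widehat S_{t,0}=x_t$. For $k=0,\dots,\xi-1$, draw a fresh uniform $i\in[n]^\star$ and set
> $$\mathsf S_{t,k+1}=\mathsf S_{t,k}+g_i(\widehat S_{t,k})-g_i(\widehat S_{t,k-1}),\qquad \widehat S_{t,k+1}=\widehat S_{t,k}+\gamma(\mathsf S_{t,k+1}-\widehat S_{t,k}).$$
> 4. Set $x_{t+1}=\widehat S_{t,\xi}$.

This is an instance of g-SPIDER-EM [1], with perturbation $\mathcal E_t=\mathsf S_{t,0}-\bar g(x_t)$. A table of $n$ vectors is not needed. The schedule can be drawn in advance, and $\sum_iY_{t,i}$ only requires totals over examples that share two consecutive visit dates. Thus $O(\ell^2)$ vectors suffice if the three values in each sampled $Z_{t,i}$ are recomputed, and we count those evaluations.

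Spreading a refresh over time is an idea found in [4, 15, 16], and several reference points are combined in [17]. The $\omega_i$ are Horvitz–Thompson weights [13], with geometric probabilities as in [14]. The new ingredient is the schedule, in which one evaluation serves both as a sample and as a renewal.

**Theorem 2.** *Let $a=n/\kappa^2\ge a_0(\nu)$, and let $\ell$ be the largest integer with $256^\ell/\ell\le a/(10^4\nu)$. Choose*
$$
\xi=\lceil5120\,\nu\kappa^2\rceil,\qquad \gamma=\frac{10\kappa}{L\xi},\qquad m=\lceil10^5\,\nu\kappa^2\,64^\ell\rceil .
$$
*For every model in $\mathcal M(n,\kappa,\nu)$ and every $K\ge n$, Algorithm 1 computes with at most $K$ calls a point $\widehat S$ such that*
$$
\mathbb E\,\mathcal G(\widehat S)\le16\,\Big(\frac c\nu\,a\log a\Big)^{-K/n+1}\mathcal G(\widehat S_{\rm init}).
$$

**Linear rate.** Theorem 1 with $\delta=1/2$ and Fubini's theorem give, for each algorithm, a fixed model on which the lower bound holds with probability at least $1/2$. For fixed $\nu$, the optimal gain over $\mathcal M(n,\kappa,\nu)$ is therefore $\Theta(a\log a)$.

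**Complexity for relative accuracy $\epsilon$.** Let $\mathcal K_{\rm CE}(\epsilon)$ be the least budget that guarantees $\mathbb E\,\mathcal G(\widehat S)\le\epsilon\,\mathcal G(\widehat S_{\rm init})$ over the class. The two theorems give
$$
\mathcal K_{\rm CE}(\epsilon)=\frac{n\log(1/\epsilon)}{\log a+\log\log a+O(1)}+O(n),\tag{4}
$$
with implied constants depending only on $\nu$.

In [1], $L$ is the quadratic mean of the Lipschitz constants of the $g_i$, rather than a bound on each. Under that weaker convention, the proof of Theorem 2 still gives a gain $ca/\nu$ (see the end of Section 6). The leading term of (4) is then unchanged.

Theorem 1 also fixes the constant in the complexity $n\log(1/\epsilon)/\log(n/\chi)$ of [9].

**Corollary 3.** *Let $\chi\ge8$. Consider averages of $n$ convex functions with $1$-Lipschitz gradients, the average being $\chi^{-1}$-strongly convex. Let $\mathcal K(\epsilon)$ be the least number of component value and gradient evaluations with which a randomized algorithm guarantees an expected relative gap of at most $\epsilon$, in every dimension. Then the lower and upper limits, as $\epsilon\to0$, of*
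$$
\frac{\mathcal K(\epsilon)\log(n/\chi)}{n\log(1/\epsilon)}
$$
*both tend to $1$ as $n/\chi\to\infty$.*

## 4. Analytical illustration

We now compare with the strategies called full-geom and full-ctt in [1]. They set $\mathsf S_{t,0}=\bar g(x_t)$ and run step 3 with a constant step size $\gamma$. The increments are averaged over independent mini-batches of size $\mathsf b$, each drawn with or without replacement. The epoch lengths are either independent geometric variables on $\{1,2,\dots\}$ with mean $k_{\rm in}$, or all equal to $k_{\rm in}$.

With the accounting of [1], an epoch costs $1+\beta$ passes on average, where $\beta=2\mathsf bk_{\rm in}/n$. The gain on a given model is thus
$$
\Big(\limsup_{t\to\infty}\,(\mathbb E\,\mathcal G(x_t))^{1/t}\Big)^{-1/(1+\beta)}.
$$
Let $\Lambda_{\rm geom}$ and $\Lambda_{\rm ctt}$ be the worst-case gains over $\mathcal M(n,\kappa,\nu)$, optimized over $(\gamma,\mathsf b,k_{\rm in})$ as functions of $(n,L,\kappa,\nu)$.

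**Theorem 4.** *For $a\ge a_0(\nu)$, up to constants depending only on $\nu$,*
$$
\Lambda_{\rm geom}\asymp\sqrt{a/\log a},\qquad \Lambda_{\rm ctt}\asymp a/(\log a)^2 .
$$
*One Gaussian model with $q=2$ gives both upper bounds for all tunings.*

| Strategy | Best gain per pass | Passes divided by $\log(1/\epsilon)/\log a$, as $\epsilon\to0$ and then $a\to\infty$ |
|---|---|---|
| Full refresh, geometric epochs | $\sqrt{a/\log a}$ | 2 |
| Full refresh, constant epochs | $a/(\log a)^2$ | 1 |
| Rolling refresh | $a\log a$ | 1 |
| Best possible algorithm | $a\log a$ | 1 |

Once optimally tuned, the linear rate bound of [1] is therefore sharp for Geom-SPIDER-EM. The loss comes from occasional very short epochs, which dominate the expectation. The theorem does not address the medians plotted in [1].

Our numerical constants are large, and we make no claim about practical sample sizes. The constant in front of $a\log a$ remains open.

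## References

[1] G. Fort, E. Moulines, H.-T. Wai. Geom-SPIDER-EM: faster variance reduced stochastic Expectation Maximization for nonconvex finite-sum optimization. arXiv:2011.12392, 2020.

[2] G. Fort, E. Moulines, H.-T. Wai. A stochastic path-integrated differential estimator Expectation Maximization algorithm. NeurIPS, 2020.

[3] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. J. Roy. Statist. Soc. B, 1977.

[4] R. Neal, G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

[5] J. Chen, J. Zhu, Y. W. Teh, T. Zhang. Stochastic Expectation Maximization with variance reduction. NeurIPS, 2018.

[6] B. Karimi, H.-T. Wai, E. Moulines, M. Lavielle. On the global convergence of (fast) incremental Expectation Maximization methods. NeurIPS, 2019.

[7] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

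[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path integrated differential estimator. NeurIPS, 2018.

[9] R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.

[10] Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. JMLR, 2024.

[11] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[12] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[13] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.

[14] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

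[15] A. Raj, S. Stich. k-SVRG: variance reduction for large scale optimization. Preprint, 2018.

[16] Z. Li, S. Hanzely, P. Richtárik. ZeroSARAH: efficient nonconvex finite-sum optimization with zero full gradient computation. arXiv:2103.01447, 2021.

[17] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[18] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

# Supplementary material

## 5. Proof of Theorem 1

We condition on the seed. The calls are answered by the formulas (3) for every realization of the $X_i$. The value $\mathcal L_i(s)$ is determined by $s$ and $g_i(s)$, so a call $(i,s)$ reveals exactly $X_is$. Let $U_{j,l}$ be the span of the points submitted to example $j$ in calls $1,\dots,l$.

The first lemma is the standard conditioning argument for matrix-vector queries; see [12].

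**Lemma 5.** *Given the first $l$ answers, $(X_j)_j$ has the law of $(M_j+P_j\widetilde X_jP_j)_j$. Here the $M_j$ are determined by the answers, $P_j$ is the orthogonal projection on $U_{j,l}^\perp$, and the $\widetilde X_j$ are independent GOE matrices.*

*Proof.* The tuple $(X_j)_j$ is an isotropic Gaussian vector for the Frobenius product on symmetric matrices. Knowing $X_j$ on $U_{j,l}$ is the same as knowing $X_j-P_jX_jP_j$, which is an orthogonal projection of $X_j$. Given the past, each call therefore reveals a fixed orthogonal projection of the remaining Gaussian vector. The complementary projection is independent of it. The claim follows by induction on $l$. ∎

**Lemma 6.** *Let $d\ge1$ and $q\ge Cd$. Let $U$ be a subspace of dimension at most $d$, let $A$ be an affine map of $\mathbb R^q$, and let $(P_j)_j$ be finitely many orthogonal projections of rank at least $q-d$. For independent GOE matrices $\widetilde X_j$, with probability at least $1-2\cdot17^de^{-q/1024}$,*
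$$
\Big\|A(x)+\sum_jP_j\widetilde X_jP_jx\Big\|^2\ge\frac12\sum_j\|P_jx\|^2\qquad\text{for all }x\in U.
$$

*Proof.* Let $Q$ be the orthogonal projection on $A(U)^\perp$, whose rank is at least $q-d-1$. Put $Mx=Q\sum_jP_j\widetilde X_jP_jx$ and $|x|^2=\sum_j\|P_jx\|^2$. The left-hand side is at least $\|Mx\|^2$. Since $M$ vanishes on the kernel of $|\cdot|$, we may work in the quotient of $U$ by this kernel.

Fix $x$ with $|x|=1$, and let $y_j=P_jx$. The vector $Mx$ is centered Gaussian with covariance
$$
\frac1q\,Q\sum_j\big(\|y_j\|^2P_j+y_jy_j^T\big)Q .
$$
This matrix has norm at most $2/q$, and its trace lies in $[1-(2d+1)/q,\,1+1/q]$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Mx\|\le2/q$. Hence $\mathbb E\|Mx\|$ is within $1/16$ of $1$ when $C$ is large. By Gaussian concentration, $\|Mx\|\in[7/8,9/8]$ except with probability $2e^{-q/1024}$.

Take a union bound over a $1/8$-net of the unit sphere of $|\cdot|$, of size at most $17^d$. On the resulting event, the norm of $M$ is at most $(9/8)/(7/8)=9/7$. On the whole sphere we then have $\|Mx\|\ge7/8-9/56=5/7>1/\sqrt2$. ∎

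Put $\mu=2/\kappa$, so that $n\mu^2=4a$. We have $h(s)=w-Hs$, where $H=\mu I-(8n)^{-1}\sum_iX_i$.

A GOE matrix has norm greater than $3$ with probability at most $2e^{-q/4}$ [18, Theorem II.11], and $n^{-1/2}\sum_iX_i$ is a GOE matrix. Thus, on an event $\Omega_0$ of probability at least $1-2(n+1)e^{-q/4}$,
$$
\|J_i-(1-\mu)I\|\le\tfrac38\quad\text{for all }i,\qquad \tfrac\mu2I\preceq H\preceq\tfrac{3\mu}2I.\tag{5}
$$
On $\Omega_0$ the $J_i$ are positive definite, and A1–A4 hold with $L=2$, $v_{\min}=v_{\max}=1$ and $\tau=1/\mu$. The model is then in $\mathcal M(n,\kappa,1)$, with minimizer $s^\star=H^{-1}w$.

Let $d=\lceil(K/n)\log a\rceil$. Let $\mathcal I_l$ be the set of examples that received at most $d$ of the calls $1,\dots,l-1$. For $l\le K+1$,
$$
|\mathcal I_l|\ge n-K/d\ge n(1-1/\log a).\tag{6}
$$
Say that $l\le K$ is *light* if its example $i_l$ received at most $d$ of the calls $1,\dots,l$. In that case put $U_l=U_{i_l,l}$. We also declare $K+1$ light, with $U_{K+1}=\operatorname{span}(\widehat S)$. For light $l$, set $D_l=\operatorname{dist}(s^\star,U_l)$.

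**Proposition 7.** *With probability at least $1-\delta$, (5) holds and, for every light $l$,*
$$
D_l^2\ge\frac1{2560\,an}\sum_{j\in\mathcal I_l}\operatorname{dist}^2(s^\star,U_{j,l-1}).\tag{7}
$$

*Proof.* The first $l-1$ answers determine whether $l$ is light, as well as $U_l$ and $\mathcal I_l$. Condition on these answers and on the $X_j$ with $j\notin\mathcal I_l$. Lemmas 5 and 6, applied to $8nh$, give
$$
\|h(x)\|^2\ge\frac1{128n^2}\sum_{j\in\mathcal I_l}\operatorname{dist}^2(x,U_{j,l-1})\qquad\text{for all }x\in U_l,\tag{8}
$$
except with probability $2\cdot17^de^{-q/1024}$. Since $\log(K+1)\le\log n+K/n$, the condition on $q$ ensures that (5) and all the inequalities (8) hold together with probability at least $1-\delta$.

As (8) is uniform in $x$, we may take $x$ to be the projection of $s^\star$ on $U_l$. Then $\|h(x)\|\le3\mu D_l/2$. Moreover $\operatorname{dist}^2(x,U)\ge\frac12\operatorname{dist}^2(s^\star,U)-D_l^2$ for every subspace $U$. Therefore
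$$
\Big(\frac{9\mu^2}4+\frac1{128n}\Big)D_l^2\ge\frac1{256n^2}\sum_{j\in\mathcal I_l}\operatorname{dist}^2(s^\star,U_{j,l-1}).
$$
The factor on the left is at most $5\mu^2/2=10a/n$, which gives (7). ∎

*Proof of Theorem 1.* Let $\lambda=10^5a\log a$, and choose $a_0$ so that $\lambda\le a^2$ for $a\ge a_0$. On the event of Proposition 7, we show by induction that
$$
D_l^2\ge\|s^\star\|^2\lambda^{-(l+n-1)/n}\qquad\text{for every light }l.\tag{9}
$$

Order $\mathcal I_l$ by the date of the last call before $l$, most recent first, with the examples never called at the end. Let $j$ be the $r$th example in this order.

- If $j$ has been called, its last call $l'$ is light, $l'\le l-r$, and $U_{j,l-1}=U_{l'}$.
- If $j$ has not been called, then $U_{j,l-1}=\{0\}$, and $l-r+n-1\ge0$.

In both cases $\operatorname{dist}^2(s^\star,U_{j,l-1})\ge\|s^\star\|^2\lambda^{-(l-r+n-1)/n}$. By (6), $\lambda^{|\mathcal I_l|/n}\ge e^{-2}\lambda$. Comparing the sum with an integral,
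$$
\sum_{r=1}^{|\mathcal I_l|}\lambda^{r/n}\ge\frac{n(\lambda^{|\mathcal I_l|/n}-1)}{\log\lambda}\ge\frac{n\lambda}{4e^2\log a}\ge2560\,an .
$$
Thus (7) implies (9).

Finally, (5) gives $\mathcal G(\widehat S)\ge\mu D_{K+1}^2/4$ and $\mathcal G(0)\le3\mu\|s^\star\|^2/4$. We conclude by (9) with $l=K+1$. ∎

## 6. Proof of Theorem 2

We first study one epoch. The descent inequality and the variance recursion are those of [1, 2].

**Lemma 8.** *Run step 3 from $x$, with $\mathsf S_0=\bar g(x)+\mathcal E$ and $\gamma=\alpha/L$, where $\nu\alpha^2\xi\le1/4$. Conditionally on $x$ and $\mathcal E$, the final point $x^+$ satisfies*
$$
\begin{aligned}
\mathbb E\,V(x^+)&\le\big(e^{-\alpha\xi/(2\kappa)}+8\nu\kappa\alpha\big)V(x)+2\nu\kappa\|\mathcal E\|^2,\\
L^2\,\mathbb E\|x^+-x\|^2&\le8\alpha\xi\,V(x)+4\nu(\alpha\xi)^2\|\mathcal E\|^2 .
\end{aligned}
$$

*Proof.* Put $u_k=\mathsf S_{k+1}-\widehat S_k$ and $e_k=u_k-h(\widehat S_k)$, so that $e_0=\mathcal E$. We use the smoothness of $W$, the relation $\nabla W=-Bh$, and the identity
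$$
-2\langle Bh,u\rangle=-\langle Bh,h\rangle-\langle Bu,u\rangle+\langle B(u-h),u-h\rangle .
$$
Together with $\alpha\le1/2$ and (2), they give
$$
V(\widehat S_{k+1})\le\Big(1-\frac\alpha{2\kappa}\Big)V(\widehat S_k)-\frac\alpha4\|u_k\|^2+\frac{\alpha\nu}2\|e_k\|^2.\tag{10}
$$

The sequence $(e_k)$ is a martingale, and its $k$th increment has conditional second moment at most $\alpha^2\|u_{k-1}\|^2$. With $\Sigma=\alpha\sum_{k<\xi}\mathbb E\|u_k\|^2$, this yields $\mathbb E\|e_k\|^2\le\|\mathcal E\|^2+\alpha\Sigma$.

Summing (10) and using $V\ge0$, we get $\Sigma/4\le V(x)+\frac12\alpha\nu\xi(\|\mathcal E\|^2+\alpha\Sigma)$. Since $\nu\alpha^2\xi\le1/4$,
$$
\Sigma\le8V(x)+4\nu\alpha\xi\|\mathcal E\|^2,\qquad \mathbb E\|e_k\|^2\le8\alpha V(x)+2\|\mathcal E\|^2 .
$$
Inserting the last bound in (10) and iterating proves the first claim. The second follows from the Cauchy–Schwarz bound $L^2\mathbb E\|x^+-x\|^2\le\alpha\xi\Sigma$. ∎

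Write $V_0=V(x_0)$.

**Proposition 9.** *Let $t\ge0$, and assume that $L^2\mathbb E\|x_{r+1}-x_r\|^2\le100\,\kappa V_016^{-r}$ for all $r<t$. Then*
$$
\mathbb E\|\mathcal E_t\|^2\le\Big(\frac{52\,N\,256^\ell}{n^2}+\frac{720\cdot64^\ell}m\Big)\kappa V_0\,16^{-t}.
$$

*Proof.* For $r\le t$, let $R_r=L\sum_{r\le k<t}\|x_{k+1}-x_k\|$. Minkowski's inequality gives
$$
\mathbb ER_r^2\le180\,\kappa V_016^{-r}.\tag{11}
$$
Put $\Delta_i=g_i(x_{t-\ell})-g_i(x_{t_i^-})$. By definition, $Y_{t,i}+Z_{t,i}=g_i(x_t)+(\omega_i-1)\Delta_i$. Hence $\mathcal E_t=\mathcal E'+\mathcal E''$, with
$$
\mathcal E'=\frac1n\sum_i(\omega_i-1)\Delta_i,\qquad \mathcal E''=\frac1m\sum_{r=1}^mZ_{t,I_r}-\frac1n\sum_iZ_{t,i}.
$$
Given everything that precedes the draw of the $I_r$, the term $\mathcal E'$ is known and $\mathcal E''$ is centered. Their second moments therefore add.

We have $\|Z_{t,i}\|\le2^{\ell+1}R_{t-\ell}$. By (11), $\mathbb E\|\mathcal E''\|^2\le720\cdot64^\ell\kappa V_016^{-t}/m$.

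For $\mathcal E'$, condition on the history up to the end of epoch $t-\ell$. This fixes all the $j_i$ and $\Delta_i$, while the later draws of the schedule are fresh. A label with $j_i\ge\ell$ is visited by epoch $t$, so $\omega_i=1$ and it contributes nothing.

For $j<\ell$, the cohort $\mathcal C_j=\{i:j_i=j\}$ has $N$ labels, dummies included. Those visited by epoch $t$ form a uniform subset of proportion $p=2^{j-\ell}$, and they have weight $1/p$. These subsets are independent across cohorts. Each cohort sum $\sum_{i\in\mathcal C_j}(\omega_i-1)\Delta_i$ is thus centered. By the variance formula for sampling without replacement, its conditional second moment is at most
$$
\frac{1-p}p\,\frac N{N-1}\sum_{i\in\mathcal C_j}\|\Delta_i\|^2\le2^{\ell-j+1}NL^2\|x_{t-\ell}-x_{t-\ell-j}\|^2.\tag{12}
$$
Taking expectations and using (11),
$$
\mathbb E\|\mathcal E'\|^2\le\frac{360N}{n^2}\,\kappa V_0\,16^{\ell-t}\,2^\ell\sum_{j<\ell}8^j\le\frac{52N}{n^2}\,256^\ell\,\kappa V_0\,16^{-t}.\qquad∎
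$$

*Proof of Theorem 2.* Choose $a_0(\nu)\ge(10^4\nu)^2$ large enough that $\ell\ge10$.

*Cost.* The definition of $\ell$ gives $\nu\kappa^2\le10^{-4}n\ell\,256^{-\ell}$, hence $m\le20n\ell4^{-\ell}$. Both $2^\ell$ and $\xi$ are at most $m$, and $480\ell^3\le4^\ell$. An epoch therefore costs at most
$$
N+3m+2\xi\le\frac n{2\ell-1}+6m\le\frac n{2\ell-1}+\frac n{4\ell^2}\le\frac n{2\ell-2}\tag{13}
$$
calls. In particular, $N\le n/\ell$.

*Contraction.* We prove by induction on $t$ that $\mathbb EV(x_t)\le V_016^{-t}$ and that the hypothesis of Proposition 9 holds at $t$. Both are clear for $t=0$.

Assume them at $t$. By the choice of $\ell$ and $m$, each of the two terms in parentheses in Proposition 9 is at most $1/(128\nu\kappa^2)$. Thus
$$
\mathbb E\|\mathcal E_t\|^2\le\frac{V_016^{-t}}{64\nu\kappa}.
$$
Lemma 8 applies with $\alpha\xi=10\kappa$ and $\alpha\le1/(512\nu\kappa)$. It gives
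$$
\begin{aligned}
\mathbb EV(x_{t+1})&\le\big(e^{-5}+\tfrac1{64}+\tfrac1{32}\big)V_016^{-t}\le V_016^{-t-1},\\
L^2\mathbb E\|x_{t+1}-x_t\|^2&\le\big(80+\tfrac{400}{64}\big)\kappa V_016^{-t}\le100\,\kappa V_016^{-t}.
\end{aligned}
$$
This completes the induction.

*Conclusion.* By (13), a budget $K$ pays for the initial pass and for $t=\lfloor(2\ell-2)(K/n-1)\rfloor$ epochs. With $\widehat S=x_t$,
$$
\mathbb EV(\widehat S)\le16\,(256^{\ell-1})^{-K/n+1}V_0.
$$
By maximality, $256^{\ell+1}>(\ell+1)a/(10^4\nu)\ge\sqrt a$. This shows first that $\ell+1\ge c\log a$, and then that $256^{\ell-1}\ge c\nu^{-1}a\log a$. ∎

Suppose now that $g_i$ is $L_i$-Lipschitz and only $n^{-1}\sum_iL_i^2\le L^2$. Lemma 8 and the bound on $\mathcal E''$ are unchanged, and (12) holds with $n$ in place of $N$ on the right. Taking the largest $\ell$ with $256^\ell\le a/(10^4\nu)$, the same proof gives the gain $ca/\nu$ stated in Section 3.

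## 7. Proof of Corollary 3

*Lower bound.* Let $G=\lfloor\chi/8\rfloor$ and $n_0=\lfloor n/G\rfloor$. Take $G$ independent copies of the model of Theorem 1, with $\kappa=4$ and $n_0$ examples each, on orthogonal blocks of variables. Use their functions $\mathcal L_i$ as components, and add zero functions to reach $n$.

When (5) holds in every block, the components are convex and $1$-smooth. Their average is strongly convex with modulus at least $n_0/(4n)\ge1/\chi$. The initial gaps of the blocks are within a factor $3$ of one another.

Fix an algorithm with budget $K\ge G$. For each block, it induces an algorithm with budget $\lfloor K/G\rfloor$, which simulates the other blocks and stops if this budget would be exceeded. Apply Theorem 1 to these $G$ algorithms with $\delta=1/(2G)$. In every run, some block receives at most $K/G$ calls. Hence, with probability at least $1/2$, the instance is admissible and the relative gap is at least
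$$
\frac1{9G}\,(Cn_0\log n_0)^{-K/(Gn_0)-1}.
$$
As $n/\chi\to\infty$, we have $Gn_0\sim n$ and $\log(Cn_0\log n_0)\sim\log(n/\chi)$. This proves the lower bound.

*Upper bound.* We use the SARAH recursion and the argument of [7]. Let $f_i$ be the components and $f$ their average. Set $u_0=\nabla f(y_0)$, $y_k=y_{k-1}-\gamma u_{k-1}$ and $u_k=u_{k-1}+d_k$. Here $\gamma\le1$ and $d_k=\nabla f_i(y_k)-\nabla f_i(y_{k-1})$, for a fresh uniform $i$.

The scalar $r_k=\langle d_k,y_k-y_{k-1}\rangle$ is at least $\|d_k\|^2$ by cocoercivity. Its conditional mean is at least $\gamma^2\|u_{k-1}\|^2/\chi$ by strong convexity. Expanding the square gives $\|u_k\|^2\le\|u_{k-1}\|^2-r_k/\gamma$. Therefore
$$
\mathbb E\|u_\xi\|^2\le e^{-\gamma\xi/\chi}\|u_0\|^2,\qquad\sum_k\|d_k\|^2\le\gamma\|u_0\|^2 .
$$
The sequence $u_k-\nabla f(y_k)$ is a martingale started at $0$, whose increments have second moments at most $\mathbb E\|d_k\|^2$. Hence
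$$
\mathbb E\|\nabla f(y_\xi)\|^2\le2(e^{-\gamma\xi/\chi}+\gamma)\|\nabla f(y_0)\|^2 .
$$
With $A=n/\chi$, take $\xi=\lceil n/\log A\rceil$ and $\gamma=(\log A)^2/A$, and restart from $y_\xi$. Each epoch costs $n(1+o(1))$ calls and divides the expected squared gradient by $A^{1-o(1)}$. Passing to the gap costs a single factor $\chi$, which does not affect the limit $\epsilon\to0$. ∎

## 8. Proof of Theorem 4

In (3), take $q=2$, $w=0$, $\widehat S_{\rm init}=(1,1)$ and
$$
J_i=\operatorname{diag}(1-1/\kappa,\,1-2/\kappa)+\tfrac14\zeta_iI.
$$
The $\zeta_i$ sum to zero and equal $\pm1$, except for one zero when $n$ is odd. This model is in $\mathcal M(n,\kappa,1)$, with $L=2$ and $\tau=\kappa/2$.

For every $\gamma$, one of the curvatures $\mu\in\{1/\kappa,2/\kappa\}$ is such that $r=1-\gamma\mu$ satisfies $|r|\ge1/3$. Successive epochs multiply the corresponding coordinate by independent and identically distributed factors. Let $\varrho$ be their second moment. The gain is then at most $\varrho^{-1/(1+\beta)}$.

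Put $\Phi(A)=1+\sqrt A$ for geometric epochs, and $\Phi(A)=1+A/\log(2+A)$ for constant epochs.

**Lemma 10.** *We always have $\varrho\ge9^{-k_{\rm in}}$. If $\mathsf b\le n/2$, then $1/\varrho\le C\,\Phi(a\beta)$.*

*Proof.* After $k$ inner steps, the coordinate has been multiplied by
$$
M_k=1-\gamma\mu\sum_{j=0}^{k-1}\prod_{l=1}^j(r+\gamma\eta_l),
$$
where the $\eta_l$ are independent mini-batch means of the $\zeta_i/4$. They are centered, so distinct multilinear monomials in them are orthogonal. Keeping the constant and linear terms,
$$
\mathbb EM_k^2\ge r^{2k}+\gamma^2\operatorname{Var}(\eta_1)\sum_{l=0}^{k-2}(r^l-r^{k-1})^2.\tag{14}
$$
Jensen's inequality gives $\varrho\ge|r|^{2k_{\rm in}}$. This proves the first claim, and also the second when $|r|\ge1$.

Assume now that $|r|<1$ and $\mathsf b\le n/2$, so that $\operatorname{Var}(\eta_1)\ge1/(32\mathsf b)$. Put $y=1-|r|\in(0,2/3]$ and $z=yk_{\rm in}$. Then $|r|\ge e^{-2y}$ and $\gamma\ge\kappa y/2$. If $z\le12$, we get $\varrho\ge e^{-48}$. So let $z>12$.

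For $k\ge6/y$ we have $|r|^{k-1}\le e^{-5}$, while $|r|^l\ge1/2$ for $0\le l\le1/(2y)$. The sum in (14) is then at least $1/(9y)$. Hence the second term of (14) is at least
$$
\frac{\kappa^2y}{1152\,\mathsf b}=\frac z{576\,a\beta}.
$$

For a geometric length $\Xi$, we have $\mathbb P(\Xi\ge6/y)\ge1/2$ and
$$
\mathbb E\,r^{2\Xi}=\frac{r^2}{r^2+k_{\rm in}(1-r^2)}\ge\frac1{27z}.
$$
Thus $\varrho\ge1/(27z)+z/(1152a\beta)\ge c/\sqrt{a\beta}$.

For a constant length, $\varrho\ge e^{-4z}+z/(576a\beta)$. If $z\ge\frac18\log(2+a\beta)$, the second term gives the claim. Otherwise the first term is at least $(2+a\beta)^{-1/2}$, which also suffices. ∎

*Proof of Theorem 4. Upper bounds.* If $\mathsf b>n/2$, then $\beta>k_{\rm in}$, and the gain is at most $9$ by Lemma 10. Otherwise it is at most $C\,\Phi(a\beta)^{1/(1+\beta)}$.

Let $\Phi_0=\Phi(a/\log a)$, which is at least $a^{1/3}$ for large $a$, and write $\beta=u/\log a$. The function $\Phi$ is nondecreasing, and $\Phi(uA)\le u\Phi(A)$ for $u\ge1$. Consequently, $\Phi(a\beta)^{1/(1+\beta)}$ is at most:

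- $\Phi_0$, if $u\le1$;
- $u\Phi_0^{1-\beta/2}\le ue^{-u/6}\Phi_0$, if $u\ge1$ and $\beta\le1$;
- $(\beta\Phi_0\log a)^{1/(1+\beta)}\le2\sqrt{\Phi_0\log a}$, if $\beta\ge1$.

In all cases the gain is at most $C\Phi_0$, which has the stated order.

*Lower bounds.* Take $\mathsf b=1$, $k_{\rm in}=\lceil n/\log a\rceil$ and $\gamma=\alpha/L$. Then $\beta\le4/\log a$. Dividing the error by $A\in[1,a]$ per epoch therefore gives a gain of at least $e^{-4}A$.

For geometric epochs we use the linear rate of [1, Section 3]. In our notation, it states that if $\alpha+\nu\alpha^2(k_{\rm in}-1)/\mathsf b<1$, then
$$
\mathbb E\|h(x_t)\|^2\le\Big(\frac{2\kappa}{\alpha(k_{\rm in}-1)}\Big)^t\|h(x_0)\|^2 .
$$
With $\alpha=1/(2\sqrt{\nu k_{\rm in}})$, the ratio is at most $8\sqrt{\nu(\log a)/a}$.

For constant epochs we use Lemma 8 with $\mathcal E=0$, $\xi=k_{\rm in}$ and $\alpha=2\kappa(\log a)/\xi$. Its condition holds for large $a$, since $\nu\alpha^2\xi\le4\nu(\log a)^3/a$. The contraction factor per epoch is at most $1/a+16\nu(\log a)^2/a$. This concludes the proof. ∎
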